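\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\inp}{\operatorname{inp}}

\begin{document}
\title{The $H$-property, Invertibility and Controllability\\ of Graphon Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graphon has the $H$-property if, with probability tending to one, the graphs sampled from it can be covered by disjoint directed cycles. Such a cover guarantees that \emph{some} choice of edge weights gives an invertible matrix. We show that the $H$-property also governs the sampled adjacency matrix itself. We assume that either all edges have the same nonzero integer weight and the graphon is bounded away from one, or the weights are independent copies of a nonconstant variable with finitely many nonzero integer values. For a connected graphon, we prove that the $H$-property is equivalent to each of the following holding with probability tending to one: the matrix is invertible; its spectrum is simple; the linear system it defines is controllable from one prescribed node. For connected step-graphons, including the borderline ones that obey no zero-one law, we prove that with probability tending to one the rank and the minimum number of inputs are exactly equal to their structural values.
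\end{abstract}

\section{Introduction}

A graphon~\cite{LS} is a symmetric measurable function $W:[0,1]^2\to[0,1]$, which we view as a model for large random networks. Belabbas, Chen and Ba\c{s}ar~\cite{BCB1,BCB2} asked when its samples admit a Hamiltonian decomposition, because these decompositions control structural stability~\cite{B13} and structural ensemble controllability~\cite{C21}. In~\cite{BCB2} they gave a sufficient condition for line graphons, and found a graphon for which the probability of a decomposition tends to $1/2$. Later work treated all step-graphons~\cite{BC1}, the borderline limits~\cite{GC}, rates of convergence~\cite{GHC}, and directed models~\cite{C25,B26}. Graphons other than step-graphons are considered in~\cite{BC2}.

These results are structural: they concern what can be achieved if the edge weights may be chosen. A given network comes with its weights, often all equal to one, and such weights need not be generic. The complete graph has a Hamiltonian decomposition, yet its adjacency matrix cannot be controlled with fewer than $n-1$ inputs. The difference between structural and exact controllability is a recurring theme in network control~\cite{LSB,Y}. We ask here whether the $H$-property says anything about the system that is actually sampled.

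For Erd\H{o}s--R\'enyi graphs with fixed edge probability in $(0,1)$, this system is well understood. With probability tending to one, the adjacency matrix is invertible (Costello, Tao and Vu~\cite{CTV}; see also~\cite{CV,LYY}), has simple spectrum (Tao and Vu~\cite{TV}, settling a conjecture of Babai), and is controllable from each node (Nguyen, Tao and Vu~\cite{NTV}; O'Rourke and Touri~\cite{OT}). The theorem of~\cite{TV} allows entries with different laws, but every off-diagonal entry must be uniformly nondegenerate. This excludes zero blocks, and hence every line graphon with more than one block. Zero entries are allowed in Cook's work~\cite{Cook}, which gives sufficient conditions for the invertibility of nonsymmetric matrices.

We prove that, for a connected graphon and under a nondegeneracy assumption that rules out examples like the complete graph, each of these three conclusions holds \emph{if and only if} the graphon has the $H$-property. No regularity of $W$ is assumed, and its degrees need not be bounded below. For connected step-graphons we prove more: with probability tending to one, the structural and the exact answers agree on the sample at hand.

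Section~\ref{sec:model} describes the model and Section~\ref{sec:results} states the results. Section~\ref{sec:general} contains the proofs for general graphons, and Section~\ref{sec:step} treats step-graphons and the borderline cases. Conclusions follow.

\section{Sampled systems and the $H$-property}\label{sec:model}

Fix a graphon $W$ and a probability law $\mu$ on a finite set of nonzero integers.

\medskip\noindent{\bf Sampling procedure:}
\begin{enumerate}
\item Draw independent uniform \emph{coordinates} $y_1,\dots,y_n\in[0,1]$.
\item Form $G_n$ on $[n]=\{1,\dots,n\}$ by joining each pair $i\ne j$ independently with probability $W(y_i,y_j)$.
\item Give each edge an independent weight of law $\mu$. Let $A=A_n$ be the resulting symmetric adjacency matrix, with zero diagonal.
\end{enumerate}

\noindent{\bf Standing assumption:} Either $\operatorname{ess\,sup}W<1$, or $\mu$ is not a point mass.

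\medskip
This covers the ordinary adjacency matrix when $W$ is bounded away from one, and the randomly signed adjacency matrix for every $W$. The example $W\equiv1$ with unit weights shows that the assumption cannot be dropped.

We write a.a.s.\ for ``with probability tending to one''. Submatrices are denoted by $A[I,J]$ and $A[I]=A[I,I]$. The directed version $\vec G_n$ has two opposite arcs for each edge of $G_n$. Let $\nu(G_n)$ be the largest number of nodes covered by disjoint directed cycles of $\vec G_n$, two-cycles included. A \emph{Hamiltonian decomposition} is such a family covering all nodes.

\begin{definition}[$H$-property~\cite{BCB1}]
The graphon $W$ has the {\bf $H$-property} if $\nu(G_n)=n$ a.a.s.
\end{definition}

\noindent{\bf Controllability:} By the Popov--Belevitch--Hautus test, the system $\dot x=Ax+Bu$ is controllable if and only if no eigenvector $v$ of $A$ satisfies $B^\top v=0$. Thus $A$ is \emph{controllable from node $i$}, meaning with $B=e_i$, if and only if no eigenvector vanishes at $i$. The least number of columns of a matrix $B$ that makes the system controllable is denoted by $\inp(A)$. It equals the largest multiplicity of an eigenvalue of $A$.

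\section{Conditions and main results}\label{sec:results}

\subsection{Degrees and admissible functions}

The \emph{degree function} of $W$ is $d(s)=\int_0^1W(s,t)\,dt$. We call $W$ \emph{connected} if $\int_{B\times B^c}W>0$ for every set $B$ of measure $0<|B|<1$. This implies that $d>0$ almost everywhere.

\begin{definition}[Admissible function]
A measurable $f:[0,1]\to\{-1,0,1\}$ is {\bf admissible} if $f(s)+f(t)\le0$ for almost every $(s,t)$ with $W(s,t)>0$. The {\bf deficiency} $\Delta(W)\geq 0$ is the supremum of $\int f$ over admissible $f$.
\end{definition}

If $f$ is admissible, then almost surely $f(y_i)+f(y_j)\le0$ on every edge, so the sum of $f(y_i)$ over a directed cycle is at most zero. Also, a symmetric matrix has a nonzero principal minor whose order is its rank, and a nonzero term of that minor is a family of disjoint cycles. Hence
\begin{equation}\label{eq:chain}
\sum_{i=1}^nf(y_i)\ \le\ n-\nu(G_n)\ \le\ n-\rank A_n .
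\end{equation}

\noindent{\bf Condition A:} $|\{s:d(s)\le t\}|=o(t)$ as $t\to0$.

\medskip\noindent{\bf Condition B:} $\int f<0$ for every admissible $f$ that is not almost everywhere zero.

\medskip
Condition A comes from the work of Hladk\'y and Viswanathan on connectivity~\cite{HV}. Condition B is a strict Hall condition; the functions $(1-f)/2$ are the half-integral fractional vertex covers of Dole\v{z}al and Hladk\'y~\cite{DH}. It plays the role of the odd-cycle and edge-polytope conditions of~\cite{BCB2}.

\subsection{Main results}

The standing assumption is in force in all statements.

\begin{theorem}\label{thm:main}
For a connected graphon $W$, the following are equivalent:
\begin{enumerate}
\item[(i)] $W$ has the $H$-property;
\item[(ii)] $A_n$ is a.a.s.\ invertible;
\item[(iii)] $A_n$ a.a.s.\ has simple spectrum;
\item[(iv)] $A_n$ is a.a.s.\ controllable from node $1$;
\item[(v)] $W$ satisfies Conditions A and B.
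\end{enumerate}
If they hold and $\delta>0$, then a.a.s.\ $A_n$ is controllable from each node $i$ with $d(y_i)\ge\delta$.
\end{theorem}

We claim no novelty for the combinatorial equivalence of (i) and (v): to our recollection, conditions of this type appear in work of Garbe, Hladk\'y and Piga on Hamiltonicity~\cite{GHP}. We do not use that work. The contribution is the equivalence with (ii)--(iv). Its main ingredient is the next theorem, which does not need Condition B.

\begin{theorem}\label{thm:nonzero}
Let $W$ be connected and satisfy Condition A, and let $\delta>0$. Then a.a.s.\ every nonzero eigenvalue of $A_n$ is simple, and its eigenvector is nonzero at every node $i$ with $d(y_i)\ge\delta$.
\end{theorem}

The structural count of inputs~\cite{LSB} is $\max\{1,n-\nu(G_n)\}$. It is correct to first order without connectivity or Conditions A and B, and it is exact for connected step-graphons.

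\begin{theorem}\label{thm:fraction}
Both $\inp(A_n)/n$ and $1-\nu(G_n)/n$ converge in probability to $\Delta(W)$.
\end{theorem}

\begin{theorem}\label{thm:step}
Let $W$ be a connected step-graphon. Then a.a.s.
\[
\rank A_n=\nu(G_n),\qquad \inp(A_n)=\max\{1,n-\nu(G_n)\},
\]
and the following are either all true or all false: $\vec G_n$ has a Hamiltonian decomposition; $A_n$ is invertible; $A_n$ is controllable from each of its nodes.
\end{theorem}

\section{The spectrum of a graphon sample}\label{sec:general}

\subsection{On free pairs}

By the standing assumption, there are integers $a\ne b$ and $\kappa\in(0,1)$ such that, given the coordinates, $A_{ij}$ takes each of the values $a,b$ with probability at least $\kappa W(y_i,y_j)/2$. Indeed, take two atoms of $\mu$, or else its only atom and $0$.

We may therefore generate $A$ as follows. Declare each pair $ij$ \emph{free}, independently, with probability $\kappa W(y_i,y_j)$. Sample the other entries from their residual laws. Finally, let the free entries be independent and uniform on $\{a,b\}$. Everything sampled before this last step is called the \emph{environment}. We sample one infinite array, so that all $A_n$ are defined on the same space.

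Let $F$ be the graph of free pairs on $[n]$. In this section, neighbors and degrees refer to $F$. We write $N(i)$ for the neighborhood of $i$ and $D_i=|N(i)|$. Let $e_F(Z)$ count the free pairs inside $Z$, and $e_F(Z,Z')$ the ordered free pairs in $Z\times Z'$. Put $\langle g,Wg'\rangle=\iint g(s)W(s,t)g'(t)\,ds\,dt$.

Call $B\subseteq[0,1]$ \emph{independent} if $W=0$ almost everywhere on $B\times B$. Since $L^1$ is separable, there is a countable family $\mathcal I$ of independent sets that is dense in measure among all independent sets. Let $\mathcal B$ be the countable algebra generated by $\mathcal I$ and the dyadic intervals. We say that sets $Z_n\subseteq[n]$ \emph{converge} to $g:[0,1]\to[0,1]$ if
\[
\tfrac1n|\{i\in Z_n:y_i\in B\}|\to\textstyle\int_Bg\qquad\text{for all }B\in\mathcal B .
\]

\begin{lemma}\label{lem:limit}
For almost every environment, every sequence of sets $Z_n\subseteq[n]$, defined for infinitely many $n$, has a convergent subsequence. Moreover, $e_F(Z_n,Z_n')/n^2\to\kappa\langle g,Wg'\rangle$ whenever $Z_n\to g$ and $Z_n'\to g'$.
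\end{lemma}

\begin{proof}
By the strong law, $[n]\to1$. A diagonal argument gives a subsequence along which the normalized counts converge for all $B\in\mathcal B$. The limit is additive in $B$ and lies between $0$ and $|B|$. It therefore extends to a functional on $L^1$, represented by some $0\le g\le1$.

Hoeffding's inequality, a union bound over $4^n$ pairs of sets, and the Borel--Cantelli lemma give $e_F(Z,Z')=\kappa\sum_{i\in Z,j\in Z'}W(y_i,y_j)+o(n^2)$ uniformly in $Z,Z'$. Let $W_k$ be dyadic step functions converging to $W$ in $L^1$. The sum with $W_k$ in place of $W$, divided by $n^2$, tends to $\langle g,W_kg'\rangle$. By the strong law for $U$-statistics, this replacement changes the sum by at most $(\|W-W_k\|_1+o(1))n^2$. Let $k\to\infty$.
\end{proof}

\begin{corollary}\label{cor:limit}
Let $\varepsilon>0$. Almost surely, the following hold for all large $n$.
\begin{enumerate}
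\item[(a)] Every $Z$ with $e_F(Z)\le n^{1.9}$ has a subset $Z'$ with $|Z\setminus Z'|\le\varepsilon n$ and $A[Z']=0$.
\item[(b)] If $W$ is connected, then $e_F(Z,Z^c)\ge cn^2$ whenever $|Z|,|Z^c|\ge\varepsilon n$. Here $c>0$ depends only on $W,\kappa,\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Suppose a sequence of counterexamples converges to $g$. Then $\langle g,Wg\rangle=0$, so $\{g>0\}$ is independent. Choose $B\in\mathcal I$ with $|\{g>0\}\setminus B|<\varepsilon$. For large $n$, the set $Z'=\{i\in Z_n:y_i\in B\}$ has both properties, a contradiction.

(b) By Lemma~\ref{lem:limit}, it suffices to bound $\langle g,W(1-g)\rangle$ away from zero over $0\le g\le1$ with $\varepsilon\le\int g\le1-\varepsilon$. This set is weakly compact in $L^2$ and $W$ is a compact operator, so the minimum is attained. If it were zero, $W$ would vanish almost everywhere on $\{g>0\}\times\{g<1\}$. Connectivity would force $g>0$ almost everywhere. Then $d$ would vanish on $\{g<1\}$, which has positive measure.
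\end{proof}

The next two lemmas deal with small sets of nodes.

\begin{lemma}\label{lem:degrees}
Assume Condition A. For each $K\ge1$ there is $\alpha>0$ such that a.a.s., for every $j$, the $j$th smallest degree is at least $K\min\{j,\alpha n\}$.
\end{lemma}

\begin{proof}
Let $\varphi(t)=|\{d\le t\}|$ and $C=8K/\kappa$. Choose $\alpha<1$ with $\varphi(Ct)\le t/(2\ee)$ for $t\le\alpha$. The $j$th smallest of the numbers $nd(y_i)$ is at most $Cj$ with probability at most $(\ee n\varphi(Cj/n)/j)^j$. This bound is at most $2^{-j}$ for $j\le\alpha n$, and tends to zero for fixed $j$. So a.a.s.\ the $j$th smallest of these numbers is at least $(C/2)\min\{j,\alpha n\}$ for all $j$.

Given $y_i$, the degree $D_i$ is binomial with parameters $n-1$ and $\kappa d(y_i)$. By Chernoff's bound, the probability that $D_i<\kappa nd(y_i)/4$ for some $i$ is at most
\[
n\int_0^1\ee^{-cnd(s)}ds=\int_0^\infty n\varphi(t/n)\,c\,\ee^{-ct}dt
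\]
for a constant $c>0$. This tends to zero by dominated convergence.
\end{proof}

Since $K$ is arbitrary, Condition A has two further consequences:
\begin{gather}
\textstyle\sum_i2^{-D_i/2}\to0\text{ in probability;}\label{eq:sum}\\
\text{for each $\beta>0$ there is $\delta>0$ with }|\{i:D_i<\delta n\}|<\beta n\text{ a.a.s.}\label{eq:low}
\end{gather}
From now on, $p$ denotes a fixed odd prime that does not divide $a-b$.

\begin{lemma}\label{lem:sparse}
Assume Condition A. For all sufficiently small $\tau>0$, depending on $p$ in (b):
\begin{enumerate}
\item[(a)] a.a.s., for every nonzero $v\in\R^n$ with $|\supp v|\le\tau n$, the vector $Av$ has at least three nonzero entries outside $\supp v$;
\item[(b)] the expected number, given the environment, of nonzero $v\in\F_p^n$ with $|\supp v|\le\tau n$ and $Av=0$ tends to zero in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $K\ge10$ with $(4p)^{1/K}\le\sqrt2$, and $\alpha$ from Lemma~\ref{lem:degrees}. Let $\tau\le\alpha$ be so small that there are at most $2^{\alpha n}$ sets of size at most $\tau n$. Fix an environment satisfying Lemma~\ref{lem:degrees}, and order the nodes by degree. Then there are at most $2^{D_i/K}$ sets $T$ of size at most $\tau n$ whose last node is $i$, and each has $|T|\le D_i/K$.

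(a) Suppose a vector with support $T$ is a counterexample. Then there is a set $I$, obtained from $N(i)\setminus T$ by deleting at most two nodes, such that $A[I,\{i\}]$ lies in the column space of $A[I,T\setminus\{i\}]$. The column $A[I,\{i\}]$ is uniform on $\{a,b\}^I$ and independent of that matrix. A subspace of dimension $t$ contains at most $2^t$ points of $\{a,b\}^I$, since its vectors are determined by $t$ coordinates. The total probability is thus at most
\[
\sum_i(D_i+1)^2\,2^{D_i/K}\,2^{-D_i+2D_i/K+2}=O\Big(\sum_i2^{-D_i/2}\Big).
\]

(b) For a given $v$ with support $T$, the equations indexed by $N(i)\setminus T$ are independent, and each holds with probability at most $1/2$. The expectation is thus at most $\sum_i(4p)^{D_i/K}2^{-D_i}$. Both parts now follow from~\eqref{eq:sum}.
\end{proof}

\subsection{Necessity of the conditions}

\begin{proposition}\label{prop:nec}
If Condition A or Condition B fails, then (i) and (iii) of Theorem~\ref{thm:main} both fail.
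\end{proposition}

\begin{proof}
Suppose $f$ violates Condition B. By the law of large numbers or the central limit theorem, $\sum_if(y_i)\ge2$ with probability at least $1/2-o(1)$. On this event, \eqref{eq:chain} shows that $\nu(G_n)<n$ and that zero is a multiple eigenvalue.

Suppose Condition A fails. Then there are $c\in(0,1]$, arbitrarily small $t$, and sets $B\subseteq\{d\le t\}$ of measure $ct$. Take $n=\lfloor1/t\rfloor$ and $j\in\{1,3\}$. With probability bounded below, exactly $j$ coordinates fall in $B$. Given these nodes and their coordinates, $G_n$ has no edge from them to the other nodes with probability at least $(1-6t)^n$, which is bounded below.

For $j=1$ this gives an isolated node, so (i) fails. For $j=3$, recall that every graph on six nodes contains a triangle or an independent triple. By symmetry, three nodes sampled from $B$ form one of these with probability at least $1/20$. The weights on a triangle coincide with probability bounded below. In either case there is a multiple eigenvalue, so (iii) fails.
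\end{proof}

\subsection{The zero eigenvalue}

\begin{proposition}\label{prop:zero}
(a) For each $\varepsilon>0$, a.a.s.\ $n-\rank A_n\le(\Delta(W)+\varepsilon)n$.

(b) If $W$ is connected and satisfies Conditions A and B, then $A_n$ is a.a.s.\ invertible.
\end{proposition}

We count kernel vectors modulo $p$ by Fourier analysis, as was done for homogeneous models in~\cite{Wood,Ferber}. The new point is that the dominant terms of the Fourier sum are described by admissible functions.

Let $\chi(t)=\exp(2\pi\sqrt{-1}\,t/p)$, and let $\ker_pA$ be the kernel of $A$ over $\F_p$. Then
\begin{equation}\label{eq:fourier}
|\ker_pA|=p^{-n}\sum_{u,v\in\F_p^n}\chi(u^\top Av).
\end{equation}
A pair $(u,v)$ gives node $i$ the \emph{label} $\sigma_i=(u_i,v_i)\in\F_p^2$. Equip $\F_p^2$ with the nondegenerate symmetric form $[(x,z),(x',z')]=xz'+x'z$, so that $u^\top Av=\sum_{i<j}A_{ij}[\sigma_i,\sigma_j]$.

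Let $\Omega_n$ be the set of pairs $(u,v)$ for which fewer than $n^{3/2}$ free pairs have $[\sigma_i,\sigma_j]\ne0$. Given the environment, each such free pair contributes a factor of modulus at most $\cos(\pi/p)$ to $\EE\chi(u^\top Av)$. Hence the pairs outside $\Omega_n$ contribute $o(1)$ to the conditional expectation of~\eqref{eq:fourier}.

\begin{lemma}\label{lem:entropy}
The following holds for almost every environment. Suppose that $\Omega_n'\subseteq\Omega_n$ and $|\Omega_n'|\ge p^{(1+c)n-o(n)}$ along a subsequence. Then, along a further subsequence, there are elements of $\Omega_n'$ whose label classes converge to functions $g_\sigma$, $\sigma\in\F_p^2$, such that the subspaces $L(s)=\operatorname{span}\{\sigma:g_\sigma(s)>0\}$ satisfy
\[
L(s)\perp L(t)\ \text{ almost everywhere on }\{W>0\},\qquad\int(\dim L-1)\ge c .
\]
In particular, $\dim L-1$ is admissible.
\end{lemma}

\begin{proof}
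The \emph{$k$-type} of a labeling records the number of nodes with each label in each dyadic interval of length $2^{-k}$. For $k_n=\lfloor\frac12\log_2n\rfloor$ there are $\ee^{o(n)}$ possible $k_n$-types. Choose an element of $\Omega_n'$ of the most common $k_n$-type. By Lemma~\ref{lem:limit}, we may assume that its label classes converge, to $g=(g_\sigma)$.

For fixed $k$, at least $p^{(1+c)n-o(n)}$ labelings share its $k$-type. The entropy bound for multinomial coefficients gives $1+c\le\int\operatorname{Ent}(g^{(k)}(s))\,ds$, where $g^{(k)}$ is the dyadic average of $g$ and $\operatorname{Ent}$ is entropy in base $p$. Let $k\to\infty$ and use $\operatorname{Ent}(g(s))\le\dim L(s)$ to obtain the inequality.

By the definition of $\Omega_n$ and Lemma~\ref{lem:limit}, $\langle g_\sigma,Wg_{\sigma'}\rangle=0$ whenever $[\sigma,\sigma']\ne0$. This gives the orthogonality. The dimensions of two orthogonal subspaces sum to at most $2$, which gives admissibility.
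\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
Expectations are conditional on the environment.

(a) Lemma~\ref{lem:entropy} gives $|\Omega_n|\le p^{(1+\Delta(W))n+o(n)}$, and hence $\EE|\ker_pA|\le p^{\Delta(W)n+o(n)}$. Apply Markov's inequality, and note that the real nullity is at most the nullity modulo $p$.

(b) Call a vector \emph{sparse} if its support has size at most $\tau n$. Choose $\tau$ so small that Lemma~\ref{lem:sparse} applies and there are at most $p^{n/3}$ sparse vectors. Let $\Omega_n'$ consist of the pairs in $\Omega_n$ in which neither vector is sparse. We claim that $|\Omega_n'|=o(p^n)$ almost surely.

Otherwise Lemma~\ref{lem:entropy} applies with $c=0$. Condition B gives $\dim L=1$ almost everywhere, so $L(t)=L(s)^\perp$ almost everywhere on $\{W>0\}$. Take a line $\ell$ such that $\{L=\ell\}$ has positive measure. If $\ell\ne\ell^\perp$, then $\mathbf 1_{\{L=\ell\}}-\mathbf 1_{\{L=\ell^\perp\}}$ and its negative are both admissible, contrary to Condition B. So $\ell=\ell^\perp$, and connectivity gives $L=\ell$ almost everywhere. Since $p$ is odd, the only self-orthogonal lines are the two axes. Thus $u$ or $v$ has support of size $o(n)$. This contradiction proves the claim.

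In~\eqref{eq:fourier}, the terms with $u$ sparse add up to the number of sparse vectors in $\ker_pA$, and so do the terms with $v$ sparse. By Lemma~\ref{lem:sparse}(b), each of these sums has expectation $1+o(1)$ in probability. The terms counted twice contribute at most $p^{-n/3}$. The remaining terms contribute $o(1)$ in expectation, by the claim. Therefore $\EE|\ker_pA|\to2$ in probability.

If $\det A=0$, then $|\ker_pA|-1\ge p-1$. Hence $\limsup\PP(\det A_n=0)\le1/(p-1)$. Since $p$ can be arbitrarily large, the result follows.
\end{proof}

\subsection{The nonzero eigenvalues}

We follow the plan of Tao and Vu~\cite{TV}, which is to show that eigenvectors have no additive structure and then to expose one last row. Their count of structured eigenvectors needs nearly all entries to be structured. Here a row sees only part of a vector, so we must exclude structure on an arbitrarily small linear fraction of the entries, knowing nothing about the others. We do this by recovering the eigenvalue from a compression of $A$.

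The first step is a rough multiplicity bound, valid without connectivity or Conditions A and B. Its proof uses random pinning of coordinates, a device familiar from~\cite{CO}.

\begin{lemma}\label{lem:mult}
For each $\varepsilon>0$, a.a.s.\ no principal submatrix of $A$ has a nonzero eigenvalue of multiplicity at least $\varepsilon n$.
\end{lemma}

\begin{proof}
Such an eigenvalue $\lambda$ is an algebraic integer whose conjugates have the same multiplicity. Its degree is thus at most $1/\varepsilon$, and its conjugates have modulus $O(n)$. So it lies in a deterministic set $\Lambda$ of size $n^{O(1)}$.

For $\lambda\in\Lambda$ and disjoint sets $T,T'$, consider the event that $A[T']-\lambda$ is invertible and
\begin{equation}\label{eq:schur}
A[T]-\lambda=A[T,T']\,(A[T']-\lambda)^{-1}A[T',T].
\end{equation}
The right side involves no entry of $A[T]$. Given the environment, the event therefore has probability at most $2^{-e_F(T)}$. Since $3^n|\Lambda|2^{-2n}\to0$, we may assume that it never occurs with $e_F(T)\ge2n$. We also assume Corollary~\ref{cor:limit}(a) with $\varepsilon/2$, and regard $A$ as fixed.

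Suppose $E$ is the eigenspace of $A[U]$ for some $\lambda\ne0$, with $\dim E\ge\varepsilon n$. Extend its vectors by zero to $[n]$. We claim that
\begin{equation}\label{eq:indep}
e_F(T)<2n\quad\text{if the functionals $v\mapsto v_i$, $i\in T$, are linearly independent on $E$.}
\end{equation}
Enlarge $T$ so that these functionals form a basis of the dual of $E$, and put $T'=U\setminus T$. The columns of $A[U]-\lambda$ indexed by $T'$ form a basis of its column space. By symmetry, $A[T']-\lambda$ is invertible, and its Schur complement vanishes. This is~\eqref{eq:schur}, which proves the claim.

Put $\ell=\lceil n^{2/3}\rceil$ and $k=\lceil n^{1/6}\rceil$. Draw nodes $i_1,\dots,i_{k\ell}$ independently and uniformly. Let $E_t$ be the subspace of $E$ vanishing at $i_1,\dots,i_t$, and let $Z_t$ be the union of the supports of its vectors. The nodes $i_t$ with $i_t\in Z_{t-1}$ are distinct, and~\eqref{eq:indep} applies to the set they form. The sets $Z_t$ decrease, so some $t_0\in\{0,\ell,\dots,(k-1)\ell\}$ satisfies $\EE|Z_{t_0}\setminus Z_{t_0+\ell}|\le n/k$.

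Count the pairs of times in $(t_0,t_0+\ell]$ whose two nodes form a free pair inside $Z_{t_0}$. The expected count is $\ell(\ell-1)\EE e_F(Z_{t_0})/n^2$. On average, at most $\ell/k$ times in this interval have $i_t\in Z_{t_0}\setminus Z_{t-1}$, and each belongs to at most $\ell$ pairs. By~\eqref{eq:indep}, fewer than $2n$ other pairs are counted. Hence
\[
\ell(\ell-1)\,\EE e_F(Z_{t_0})/n^2\le2n+\ell^2/k ,
\]
and some outcome has $e_F(Z_{t_0})=O(n^{11/6})$.

Take $Z'\subseteq Z_{t_0}$ with $|Z_{t_0}\setminus Z'|\le\varepsilon n/2$ and $A[Z']=0$. Since $\dim E_{t_0}\ge\varepsilon n-k\ell>\varepsilon n/2$, some nonzero $v\in E$ is supported in $Z'$. At a node $i$ of its support, $\lambda v_i=(Av)_i=0$. This is a contradiction.
\end{proof}

\begin{definition}[Mode]
A {\bf mode} is an eigenvector of $A[[n]\setminus R]$ with nonzero eigenvalue, for some set $R$ with $|R|\le2$, extended by zero to $[n]$.
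\end{definition}

For $v\in\R^n$ and $T\subseteq[n]$, put
\[
\rho(v,T)=\max_{x\in\R}\PP\Big(\sum_{j\in T}\xi_jv_j=x\Big),
\]
where the $\xi_j$ are independent uniform signs. The value is the same if they are uniform on $\{a,b\}$. A \emph{progression} of rank $r$ is a set $\{\sum_{l=1}^rk_lg_l:k_l\in\mathbb Z,\ |k_l|\le N_l\}$, with real $g_l$ and integers $N_l\ge0$. Its \emph{volume} is $\prod_l(2N_l+1)$. We use two published results, in which $m=|T|$ is large.
\begin{itemize}
\item Erd\H{o}s~\cite{E}: if $v_j\ne0$ for all $j\in T$, then $\rho(v,T)=O(m^{-1/2})$.
\item Nguyen and Vu~\cite[Theorems 2.1 and 2.4]{NV}: there are absolute constants $r$ and $C_0$ with the following property. If $\rho(v,T)\ge m^{-6}$, then at least $m/2$ of the entries $v_j$, $j\in T$, lie in a progression of rank $r$ and volume at most
\begin{equation}\label{eq:NV}
\max\{1,\ C_0\,\rho(v,T)^{-1}m^{-1/2}\}.
\end{equation}
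\end{itemize}
All progressions below have this rank $r$, and $h$ ranges over $\{0,\frac14,\frac12,\dots,5\}$. The next lemma says that structure on a set of nodes forces structure on the neighborhood of one of them.

\begin{lemma}\label{lem:descent}
For each $\beta\in(0,1)$ there is $\gamma\in(0,1)$ such that the following holds a.a.s. Let $v$ be a mode, and let $I,J$ be disjoint sets with $|I|\ge\beta n$ and $|J|\le\gamma n$. If the entries of $v_I$ lie in a progression of volume at most $n^h$, then $\rho(v,N(i)\cap J)>n^{-h-1/8}$ for some $i\in I$.
\end{lemma}

\begin{proof}
Put $\gamma=\beta/(16(7r+6))$. We bound the probability that there is a counterexample while Lemma~\ref{lem:mult} holds with $\varepsilon=\gamma$. After removing at most two nodes from $I$, we may assume that it avoids the set $R$ of the mode. Fix $h,I,J,R$, for which there are $\ee^{O(n)}$ choices, and let $s=|I|\ge\beta n-2$. Condition on the environment and on all entries except the free ones between $I$ and $J$.

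\smallskip\noindent\emph{Step 1: a short list of subspaces.}
Write $v_I=Pg$, where $g\in\R^r$ lists the generators of the progression and $P$ is the $s\times r$ matrix of integer coefficients. There are at most $n^{5r}n^{hs}$ choices for $P$. The integer matrix $Y=P^\top A[I,J]$ has entries of size $O(n^6)$, so it has at most $n^{7r\gamma n}$ attainable values. Fix $P$ and an attainable $Y$, and let
\[
\mathcal L=\{x\in\R^n:\ x_R=0,\ x_I\in\operatorname{range}P\}.
\]
For $x,x'\in\mathcal L$, the number $x^\top Ax'$ depends on the unexposed entries only through $Y$. The orthogonal compression of $A$ to $\mathcal L$ is therefore a fixed self-adjoint operator.

Let $\lambda$ be the eigenvalue of $v$. We have $v\in\mathcal L$, and $(A-\lambda)v$ is supported in $R$ and hence orthogonal to $\mathcal L$. So $v$ lies in the $\lambda$-eigenspace $E$ of the compression. The vectors of $E$ that vanish on $I$ form a subspace of codimension at most $r$, and they lie in the $\lambda$-eigenspace of $A[[n]\setminus(I\cup R)]$. Thus $\dim E\le m:=\gamma n+r$.

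We conclude that $(\lambda,E)$ belongs to a list of at most $n^{5r+1+hs+7r\gamma n}$ pairs, each with $\dim E\le m$. The list does not depend on the unexposed entries.

\smallskip\noindent\emph{Step 2: one subspace.}
Fix $(\lambda,E)$ in the list. We do not condition on $Y$. The functionals $\phi_i(x)=((A-\lambda)x)_i$ on $E$, for $i\in I$, are stochastically independent because $I\cap J=\emptyset$. Let $\mathcal G$ be the fixed set of $x\in E$ such that $\rho(x,N(i)\cap J)\le n^{-h-1/8}$ for all $i\in I$. A counterexample lies in $\mathcal G$ and in the common kernel of the $\phi_i$.

We now use the conditioning argument of Koml\'os, as in~\cite{TV}. The common kernel is already cut out by a set $I_0\subseteq I$ of at most $m$ functionals. Fix $I_0$, in one of at most $2^n$ ways, and expose its rows. If their common kernel meets $\mathcal G$, choose a vector $x$ in the intersection. Each remaining $\phi_i$ must vanish at $x$. This has probability at most $n^{-(h+1/8)(s-m)}$.

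\smallskip
Since $h+1/8\le6$, the total probability is at most
\[
\ee^{O(n)}\,n^{hs+7r\gamma n-(h+1/8)(s-m)}\le\ee^{O(n)}\,n^{-s/8+(7r+6)\gamma n}\le\ee^{O(n)}\,n^{-\beta n/16},
\]
which tends to zero.
\end{proof}

\begin{lemma}\label{lem:nostructure}
Let $W$ be connected and satisfy Condition A, and let $\delta>0$. Then a.a.s.\ $\rho(v,T)\le n^{-5}$ for every mode $v$ and every $T$ with $|T|\ge\delta n$.
\end{lemma}

\begin{proof}
We prove the following by induction on $h$: \emph{for every $\beta>0$, a.a.s.\ no mode has $\beta n$ entries in a progression of volume at most $n^h$.} By~\eqref{eq:NV}, the case $h=5$ implies the lemma.

We use a thinning step. Suppose each node of $I$ has at least $cn$ neighbors in a set $J_0$. Keeping each node of $J_0$ with probability $\gamma/2$ shows that, for large $n$, there is $J\subseteq J_0$ with $|J|\le\gamma n$ in which each node of $I$ has at least $c\gamma n/4$ neighbors.

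\smallskip\noindent\emph{Case 1: $h=0$.}
Here the mode $v$ has at least $\beta n$ zero entries. Since $Av$ vanishes outside $\supp v\cup R$, Lemma~\ref{lem:sparse}(a) gives $|\supp v|>\tau n$. By Corollary~\ref{cor:limit}(b), at least $cn^2$ free pairs join the support to its complement. So there is a set $I$ of at least $cn/2$ zeros of $v$, each with at least $cn/2$ neighbors in $\supp v$. Thin $\supp v$ to a set $J$ small enough for Lemma~\ref{lem:descent}. The Erd\H{o}s bound gives $\rho(v,N(i)\cap J)=O(n^{-1/2})$ for all $i\in I$, which contradicts that lemma.

\smallskip\noindent\emph{Case 2: $h\ge1/4$.}
By~\eqref{eq:low}, there is $\eta\in(0,\beta]$ such that fewer than $\beta n/2$ nodes have degree below $\eta n$. Choose a set $I$ of $\lceil\eta n/4\rceil$ nodes that have degree at least $\eta n$ and whose entries lie in the progression. Each has at least $\eta n/2$ neighbors outside $I$.

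By thinning and Lemma~\ref{lem:descent}, there is a set $T=N(i)\cap J$ with $|T|\ge\eta'n$ and $\rho(v,T)>n^{-h-1/8}$, where $\eta'>0$ depends only on $\eta$. By~\eqref{eq:NV}, at least $\eta'n/2$ entries of $v$ lie in a progression of volume at most
\[
\max\{1,O(n^{h-3/8})\}\le n^{h-1/4}.
\]
This is a.a.s.\ impossible by the induction hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonzero}]
Call $i$ \emph{heavy} if $D_i\ge\eta n$. Choose $\eta\le\kappa\delta/2$ so small that a.a.s.\ fewer than $\tau n$ nodes are not heavy. Then a.a.s.\ the support of every mode contains a heavy node. By Chernoff's bound, a.a.s.\ every node with $d(y_i)\ge\delta$ is heavy.

Let $|R|\le1$, and let $i\notin R$ be heavy. For each nonzero eigenvalue of $A[[n]\setminus(R\cup\{i\})]$, select one eigenvector $v$ as a function of that submatrix. It is a mode, and given the environment it is independent of row $i$. So $(Av)_i=0$ has conditional probability at most $\rho(v,N(i))$. There are $O(n^3)$ selected vectors in all. By Lemma~\ref{lem:nostructure}, a.a.s.
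\begin{equation}\label{eq:selected}
(Av)_i\ne0\quad\text{for every such $R$, $i$ and selected $v$.}
\end{equation}

Suppose that $\lambda\ne0$ is a multiple eigenvalue of $A'=A[[n]\setminus R]$, where $|R|\le1$. Take an eigenvector $x$ for $\lambda$ and a heavy node $i$ with $x_i\ne0$. Another eigenvector for $\lambda$ vanishes at $i$, so $\lambda$ remains an eigenvalue after $i$ is deleted. Its selected vector satisfies $(A'-\lambda)v=(Av)_i\,e_i$. Multiplying by $x^\top$ gives $(Av)_i\,x_i=0$, contrary to~\eqref{eq:selected}. Hence the nonzero eigenvalues of $A$, and of each $A[[n]\setminus\{i\}]$, are simple.

Finally, suppose $Ax=\lambda x$ with $\lambda\ne0$, $x\ne0$, and $x_i=0$ at a heavy node. Then $x$ is an eigenvector of $A[[n]\setminus\{i\}]$. By simplicity, it is proportional to the vector selected for $R=\emptyset$, $i$ and $\lambda$. But $(Ax)_i=\lambda x_i=0$, contrary to~\eqref{eq:selected}.
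\end{proof}

The two other theorems on general graphons now follow.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (v). Proposition~\ref{prop:zero}(b) gives (ii). Theorem~\ref{thm:nonzero} then gives (iii) and the final assertion. Since $\PP(d(y_1)<\delta)\to0$ as $\delta\to0$, we also obtain (iv). Conversely, (ii) implies (i) by~\eqref{eq:chain}, and (iv) implies (iii) because it gives $\inp(A_n)=1$. Each of (i) and (iii) implies (v) by Proposition~\ref{prop:nec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fraction}]
By~\eqref{eq:chain}, the law of large numbers and Proposition~\ref{prop:zero}(a), both $1-\nu(G_n)/n$ and $1-\rank(A_n)/n$ tend to $\Delta(W)$ in probability. By Lemma~\ref{lem:mult}, the largest multiplicity of a nonzero eigenvalue is $o(n)$ in probability.
\end{proof}

\section{What happens in the borderline cases?}\label{sec:step}

A \emph{step-graphon} is constant on the products of the intervals of a finite partition of $[0,1]$. Its \emph{skeleton graph} $S$ has one node for each of the $q$ intervals, and an edge or loop wherever $W$ is positive. Let $V_j$ be the set of nodes with coordinate in the $j$th interval, and let $n_j=|V_j|$.

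Theorem~\ref{thm:step} does not assume Condition B, so the rank needs a separate argument. In~\cite{BCB2}, a Hamiltonian decomposition is built from balanced bipartite pieces and, if parity requires it, a triangle. We use the same kind of pieces to build an invertible submatrix. The pieces interact through Schur complements, so we need a statement that allows an arbitrary symmetric perturbation.

\begin{lemma}\label{lem:piece}
Fix $\theta>0$. Let $X$ be a $k\times k$ matrix with independent integer entries, each of which takes each of the values $a,b$ with probability at least $\theta$. Then, uniformly over symmetric $M\in\F_p^{2k\times2k}$,
\[
\PP\left(M+\begin{bmatrix}0&X\\X^\top&0\end{bmatrix}\text{ is singular over }\F_p\right)\le\frac4{p-1}+o(1)\qquad\text{as }k\to\infty.
\]
\end{lemma}

\begin{proof}
Absorb the off-diagonal block of $M$ into $X$. Modulo $p$, each entry of $X$ takes any given value with probability at most $1-\theta$. Also $|\EE\chi(tX_{ij})|\le\ee^{-c}$ for $t\ne0$, where $c=c(p,\theta)>0$. With $M_1,M_2$ the diagonal blocks of $M$, we count the nonzero solutions $(x,z)$ of
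\begin{equation}\label{eq:piece}
M_1x+Xz=0,\qquad X^\top x+M_2z=0 .
\end{equation}
Call a vector of $\F_p^k$ \emph{sparse} if its support is smaller than $\tau k$, and \emph{dense} otherwise. Let $s_k$ be the number of sparse vectors. Choose $\tau>0$ so small that $s_k(s_k+2p^{\tau k})(1-\theta)^k\to0$. By Fourier inversion, the inner product of a dense vector with a row or column of $X$ takes any given value with probability at most $1/p+\ee^{-c\tau k}$.

\smallskip\noindent\emph{Case 1: one vector, say $z$, is sparse and nonzero.}
The first equation has probability at most $(1-\theta)^k$, and it involves only the columns in $\supp z$. If $x$ is dense, the other columns satisfy the second equation with probability at most $2p^{-(1-\tau)k}$. The expected number of solutions is thus at most $s_k(s_k+2p^{\tau k})(1-\theta)^k=o(1)$.

\smallskip\noindent\emph{Case 2: one vector is zero and the other is dense.}
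The expected number of solutions is at most $2p^k(1/p+\ee^{-c\tau k})^k=2+o(1)$.

\smallskip\noindent\emph{Case 3: both vectors are dense.}
The linear map $(u,w)\mapsto uz^\top+xw^\top$ has kernel $\{(tx,-tz):t\in\F_p\}$. By Fourier inversion, \eqref{eq:piece} has probability at most $p^{1-2k}\sum_C\ee^{-c\omega(C)}$. Here $C$ runs over the image of the map, and $\omega(C)$ is its number of nonzero entries. The terms with $\omega>\tau^2k^2/2$ add up to $o(1)$, since there are at most $p^{2k}$ of them.

Suppose $\omega=\omega(C)\le\tau^2k^2/2$. Some column $j$ of $C$ with $z_j\ne0$ has at most $\omega/(\tau k)$ nonzero entries. Represent $C$ with $w_j=0$. Then $|\supp u|\le\omega/(\tau k)\le\tau k/2$. So at least $\tau k/2$ rows of $C$ are nonzero multiples of $w^\top$, and $|\supp w|\le2\omega/(\tau k)$. It follows that there are at most $(2pk)^{3\omega/(\tau k)}$ matrices $C$ with this value of $\omega$, and none if $0<\omega<\tau k/3$. Hence $\sum_C\ee^{-c\omega(C)}=1+o(1)$, and~\eqref{eq:piece} has probability at most $(1+o(1))p^{1-2k}$.

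\smallskip
Every solution is a zero of $Q(x,z)=x^\top M_1x-z^\top M_2z$. If $Q$ is a nonzero polynomial, it has at most $2p^{2k-1}$ zeros by the Schwartz--Zippel lemma. The expected number of nonzero solutions is then at most $4+o(1)$, while a singular matrix gives at least $p-1$ of them.

If $Q$ is the zero polynomial, then $M_1=M_2=0$, and the expected number is at most $p+2+o(1)$. In this case the kernel has even dimension, so a singular matrix gives at least $p^2-1$ nonzero solutions. Markov's inequality proves the bound in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
\emph{Step 1: a linear program.}
Assign a variable $k_f\ge0$ to each edge $f$ of $S$. Maximize $2\sum_fk_f$ subject to $\sum_{f\ni j}k_f\le n_j$ for all $j$, where a loop is counted twice. Let $\nu^*$ be the optimum. A family of disjoint directed cycles gives a feasible point, with $k_f$ equal to half the number of its arcs over $f$. Hence $\rank A\le\nu(G_n)\le\nu^*$. We show that a.a.s.\ $\rank A\ge\nu^*$.

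Add slack variables and take a basic optimal solution. Each positive $k_f$ is the value at $(n_1,\dots,n_q)$ of one of finitely many nonzero linear forms. By the law of large numbers and the central limit theorem, a.a.s.\ all these forms have absolute value at least $n^{1/3}$. Condition on coordinates for which this holds.

The columns of the positive variables are linearly independent. So each component of $\{f:k_f>0\}$ is either a tree with at most one positive slack, or has exactly one cycle, which is odd (possibly a loop), and no positive slack. Removing leaves one at a time shows that the variables off these cycles are integers. On each cycle, the variables are then either all integers or all in $\mathbb Z+\frac12$. Call the cycle \emph{fractional} in the second case.

\smallskip\noindent\emph{Step 2: the odd cycles.}
Let $\Gamma$ be the disjoint union of the fractional cycles, with each loop replaced by a triangle inside its block. Subtract $1/2$ from each $k_f$ on a fractional cycle, or $3/2$ for a loop. Call the resulting integers $k_f'$, with $k_f'=k_f$ on the other edges. If $\Gamma$ has $l$ nodes, then $l+2\sum_fk_f'=\nu^*$.

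If $\Gamma$ is nonempty, mark $\lfloor\log n\rfloor$ disjoint copies of its node set in the appropriate blocks, and expose the entries within each copy. Consider the determinant of one copy as a polynomial in the $l$ entries on the edges of $\Gamma$, with the other entries fixed. It has degree at most $l$. The coefficient of the product of all $l$ variables is a power of $2$, since each cycle has two orientations. Its alternating sum over $\{a,b\}^l$ is that coefficient times $\pm(a-b)^l$, which is nonzero modulo $p$.

So each copy is invertible modulo $p$ with probability bounded below, and a.a.s.\ one of them is. Let $U$ be its node set. If $\Gamma$ is empty, put $U=\emptyset$.

\smallskip\noindent\emph{Step 3: the bipartite pieces.}
For each $f$ with $k_f>0$, choose a \emph{piece} consisting of two sets of size $k_f'$ in the end blocks of $f$. By feasibility, all these sets can be taken disjoint from each other and from $U$. We place the unused marked nodes first. Orient each fractional cycle, and put the unused marked nodes of $V_j$ on one side of the piece of the edge leaving $j$. No piece then has marked nodes on both sides, so the entries between its two sides are still unexposed.

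Adjoin the pieces to $U$ one at a time. At each step, condition on all entries except those between the two sides of the new piece. If the current principal submatrix is invertible modulo $p$, then its Schur complement in the enlarged one has the form in Lemma~\ref{lem:piece}. We thus obtain an invertible principal submatrix of order $\nu^*$ with probability at least $1-4q^2/(p-1)-o(1)$. Since $p$ can be arbitrarily large, a.a.s.\ $\rank A=\nu(G_n)$.

\smallskip\noindent\emph{Step 4: controllability.}
The degree function of a connected step-graphon is bounded below. By Theorem~\ref{thm:nonzero}, a.a.s.\ all nonzero eigenvalues are simple and their eigenvectors have no zero entry. Together with the rank formula, this gives the formula for $\inp(A)$. It also shows that a.a.s.\ a Hamiltonian decomposition exists if and only if $A$ is invertible, and that $A$ is then controllable from each node.

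Conversely, suppose there is no Hamiltonian decomposition. By Hall's theorem, some set $Z$ has fewer than $|Z|$ neighbors in $G_n$. We may take $Z\ne[n]$, because for $Z=[n]$ there is an isolated node, which can be used instead. The columns of $A$ indexed by $Z$ are linearly dependent. So a nonzero kernel vector vanishes at some node, and $A$ is not controllable from that node.
\end{proof}

Theorem~\ref{thm:step} transfers the borderline limits of~\cite{BCB2,GC} to the sampled matrix. For example, let $W$ vanish on $[0,\frac12)^2$ and equal a constant in $(0,1)$ elsewhere. By~\cite[Proposition 2]{BCB2}, the probability of a Hamiltonian decomposition tends to $1/2$. Hence so does the probability that the ordinary adjacency matrix is invertible, and so does the probability that it is controllable from each node.

\section{Conclusions}

For connected graphons satisfying the standing assumption, the $H$-property is the exact criterion for the sampled matrix to be a.a.s.\ invertible, to have simple spectrum, and to be controllable from a prescribed node. Under Condition A, the only obstruction is the zero eigenvalue. For connected step-graphons, its multiplicity is a.a.s.\ the number of nodes that disjoint cycles must leave uncovered.

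Two questions remain. When the degree function is not bounded below, we have not shown that the system is controllable from the nodes of smallest degree. We have also not treated the all-ones input, for which controllability of Erd\H{o}s--R\'enyi graphs with edge probability $1/2$ was proved in~\cite{OT2}.

\begin{thebibliography}{99}\small
\bibitem{B13} M.-A. Belabbas, Sparse stable systems, \emph{Systems Control Lett.} 62 (2013), 981--987.
\bibitem{B26} M.-A. Belabbas, Structural stability of systems and cycle covers in random graphs, arXiv:2610.01607.
\bibitem{BC1} M.-A. Belabbas and X. Chen, Geometric characterization of the $H$-property for step-graphons, arXiv:2206.00232.
\bibitem{BC2} M.-A. Belabbas and X. Chen, Graphons and the $H$-property, arXiv:2402.09692.
\bibitem{BCB1} M.-A. Belabbas, X. Chen and T. Ba\c{s}ar, On the $H$-property for step-graphons and edge polytopes, \emph{IEEE Control Syst. Lett.} 6 (2021), 1766--1771.
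\bibitem{BCB2} M.-A. Belabbas, X. Chen and T. Ba\c{s}ar, The $H$-property of line graphons, arXiv:2201.12985.
\bibitem{C21} X. Chen, Sparse linear ensemble systems and structural controllability, \emph{IEEE Trans. Automat. Control} 67 (2021), 3337--3348.
\bibitem{C25} X. Chen, Hamiltonicity of step-graphons, arXiv:2510.02074.
\bibitem{CO} A. Coja-Oghlan, A. Erg\"ur, P. Gao, S. Hetterich and M. Rolvien, The rank of sparse random matrices, \emph{Random Structures Algorithms} 62 (2023).
\bibitem{Cook} N. Cook, Lower bounds for the smallest singular value of structured random matrices, arXiv:1608.07347.
\bibitem{CTV} K. Costello, T. Tao and V. Vu, Random symmetric matrices are almost surely nonsingular, \emph{Duke Math. J.} 135 (2006), 395--413.
\bibitem{CV} K. Costello and V. Vu, The rank of random graphs, \emph{Random Structures Algorithms} 33 (2008).
\bibitem{DH} M. Dole\v{z}al and J. Hladk\'y, Matching polytons, arXiv:1606.06958.
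\bibitem{E} P. Erd\H{o}s, On a lemma of Littlewood and Offord, \emph{Bull. Amer. Math. Soc.} 51 (1945), 898--902.
\bibitem{Ferber} A. Ferber, Singularity of random symmetric matrices---simple proof, \emph{C. R. Math.} 359 (2021).
\bibitem{GC} W. Gao and X. Chen, On the $H$-property for step-graphons: the residual case, arXiv:2502.14853.
\bibitem{GHC} W. Gao, H. Hu and X. Chen, Convergence rate of $H$-property for step-graphons, arXiv:2604.05138.
\bibitem{GHP} F. Garbe, J. Hladk\'y and S. Piga, Hamiltonicity of inhomogeneous random graphs, preprint (cited from memory).
\bibitem{HV} J. Hladk\'y and G. Viswanathan, Connectivity of inhomogeneous random graphs II, arXiv:2305.03607.
\bibitem{LYY} H. Liang, K. Yu and T. Yu, Exponential singularity and rank bounds for random symmetric matrices, arXiv:2610.39424.
\bibitem{LSB} Y.-Y. Liu, J.-J. Slotine and A.-L. Barab\'asi, Controllability of complex networks, \emph{Nature} 473 (2011), 167--173.
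\bibitem{LS} L. Lov\'asz and B. Szegedy, Limits of dense graph sequences, \emph{J. Combin. Theory Ser. B} 96 (2006), 933--957.
\bibitem{NTV} H. Nguyen, T. Tao and V. Vu, Random matrices: tail bounds for gaps between eigenvalues, \emph{Probab. Theory Related Fields} 167 (2017).
\bibitem{NV} H. Nguyen and V. Vu, Optimal inverse Littlewood--Offord theorems, \emph{Adv. Math.} 226 (2011), 5298--5319; arXiv:1004.3967.
\bibitem{OT} S. O'Rourke and B. Touri, Controllability of random systems: universality and minimal controllability, arXiv:1506.03125.
\bibitem{OT2} S. O'Rourke and B. Touri, On a conjecture of Godsil concerning controllable random graphs, arXiv:1511.05080.
\bibitem{TV} T. Tao and V. Vu, Random matrices have simple spectrum, \emph{Combinatorica} 37 (2017); arXiv:1412.1438.
\bibitem{Wood} M. M. Wood, The distribution of sandpile groups of random graphs, \emph{J. Amer. Math. Soc.} 30 (2017), 915--958.
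\bibitem{Y} Z. Yuan, C. Zhao, Z. Di, W.-X. Wang and Y.-C. Lai, Exact controllability of complex networks, \emph{Nat. Commun.} 4 (2013), 2447.
\end{thebibliography}
\end{document}
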